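# Robust Satisficing Certifies Itself

Claude

*Autonomous unpublished manuscript*

## Fortify, then Verify on the Same Data

A decision fitted to data looks better on those data than it is, and the usual remedy is to withhold observations for validation. We show that robust satisficing does not need this remedy. Take any convex decision problem whose expected reward is affine in the coefficients of a Gaussian linear prediction model, and fix a reward floor. For an explicit guarding target, the estimation-fortified decision uses all the data. Yet whenever it truly attains the floor, it leaves unused at least a fraction $1-2/\pi$ of the Fisher information about its own reward. This constant is sharp and holds for every dimension, feasible set and sample size. It yields exact confidence intervals whose part above the floor spans a bounded number of standard errors. The same decision is also uniformly optimal: at every true coefficient vector, its probability of falsely promising the floor decays at the best exponential rate available to any consistent rule. Predict-then-optimize has neither property. We also determine, up to constants in the worst case, how much estimated reward a rule must give up for its true reward to be measurable to a given accuracy.

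*Key words*: Robust satisficing, optimizer's curse, selective inference, large deviations

---

## 1. Introduction

Why should a manager satisfice rather than optimize? Schwartz et al. (2011) argue that, under severe uncertainty, one should maximize the robustness of an acceptable outcome. Long et al. (2023) turn this view into a data-driven model. Sim et al. (2023) add a linear prediction model and *fortify* the decision against errors in its coefficients, giving up some estimated reward in return for lower sensitivity.

Their experiments favor fortification, but two questions remain open. First, their confidence bounds involve the unobserved estimation error, and they note that cross-validation is unavailable when predictions depend on decisions. How can the manager tell what the decision will earn, or which target to use? Second, is the fortified decision more reliable than the alternatives? Later guarantees for robust satisficing rest on Wasserstein distances (Li et al. 2024, 2026) or on calibration data (Zhao et al. 2026), and do not settle either question.

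The obstacle to the first question is the optimizer's curse (Smith and Winkler 2006), and each known remedy has a cost. Simultaneous confidence bands (Chernozhukov et al. 2025) can be of order $\sqrt M$ standard errors wide with $M$ coefficients. Inference conditional on the selection (Andrews et al. 2024) is exact, but selection may consume nearly all the information (Fithian et al. 2014), and the intervals can have infinite expected length (Kivaranovic and Leeb 2021). Bounded length can be restored by adding noise or withholding data (Kivaranovic and Leeb 2020). Bastani et al. (2025) design policies to pass a significance test, which they run on a separate test set. Gupta et al. (2024) debias in-sample performance, with high-probability bounds for weakly coupled problems. Pav (2020) studies confidence bounds for the Markowitz portfolio.

On the second question, Van Parys et al. (2021) and Salač et al. (2025) prescribe a decay rate for the probability of disappointment and find the least conservative bound that meets it. A satisficer has the opposite problem. The promise is given, and its reliability should be as high as possible under whichever model is true.

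We answer both questions with one choice of guarding target.

1. **The decision certifies itself** (Theorem 1). If it attains the floor, then the $S$ observations that produced it remain as informative about its reward as a fresh sample of size $(1-2/\pi)S$. No data are withheld and no noise is added.
2. **The decision is uniformly optimal** (Theorem 2). No consistent rule has a better false-promise exponent at any coefficient vector, even a rule designed for that vector.
3. **Some satisficing is necessary** (Theorem 3). On some problems, no method can accurately evaluate a rule that stays close to the in-sample optimum. Fortification attains the best worst-case trade-off.

The decision rule itself is classical. It is the safety-first rule of Roy (1952), and it maximizes a robustness radius as in Ben-Haim (2006) and Zhu et al. (2022). The conditional law in Proposition 2 is also of a known type. It is a form of the Kac–Rice pivot of Taylor et al. (2016), and polyhedral or subspace versions appear in Yang et al. (2016), Al Mohamad et al. (2020) and Cox and Shi (2023). Those works establish validity. To our knowledge, the universal bound on the remaining information, the uniform optimality and the trade-off are new.

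**Notation.** We write $[S]=\{1,\dots,S\}$ and $\|\cdot\|$ for the Euclidean norm. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The law of the norm of a standard normal vector in $\mathbb R^k$ is $\chi_k$, and $\chi^2_{k,1-\alpha}$ is the $(1-\alpha)$-quantile of its square.

## 2. Data-driven decision model with a reward floor

We use the prediction model of Sim et al. (2023) with Gaussian errors. The observations in $\mathbb R^N$ are
$$\hat v_s=h(w^\star,\hat u_s)+H(\hat u_s)\epsilon_s,\qquad s\in[S].$$
The map $h$ is linear in $w\in\mathbb R^M$, the side information $\hat u_s$ is fixed, and the matrices $H(\hat u_s)$ are known and invertible. The errors are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ known. Our estimation distance metric is
$$\Upsilon(r)=\Big(\frac1S\sum_{s\in[S]}\|\Sigma^{-1/2}H(\hat u_s)^{-1}h(r,\hat u_s)\|^2\Big)^{1/2}.$$
We assume that it is a norm and choose coordinates in which it is Euclidean. The generalized least squares estimate then satisfies
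$$\hat w\sim\mathcal N(w^\star,I/S).\tag{1}$$

Let $R(x,w)$ be the expected reward of the decision $x\in\mathcal X$ under the coefficients $w$. We treat $R$ as a given function. Predictions may depend on $x$.

ASSUMPTION 1. *The set $\mathcal X$ is a nonempty compact convex subset of a Euclidean space. The function $R:\mathcal X\times\mathbb R^M\to\mathbb R$ is continuous, concave in $x$ and convex in $w$.*

We call the reward *affine* if $R(x,w)=R_0(x)+a(x)^\top w$. Put $V(w)=\max_{x\in\mathcal X}R(x,w)$, so that $\hat Z=V(\hat w)$ is the predict-then-optimize value.

The manager fixes a *floor* $\tau$, the true expected reward that she wants to promise. We assume $\inf_wV(w)<\tau$. Otherwise the minimax theorem supplies a decision that attains the floor for all $w$.

**Estimation-fortified model and the tangent target**

For a guarding target $\gamma\le\hat Z$, consider
$$\begin{aligned}\Theta_\gamma=\min\ &\theta\\ \text{s.t. }&\gamma-R(x,w)\le\theta\|w-\hat w\|\quad\forall w\in\mathbb R^M,\\ &x\in\mathcal X,\ \theta\ge0.\end{aligned}\tag{2}$$
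This is the estimation-fortified model of Sim et al. (2023) with the residual distribution held fixed, which isolates estimation uncertainty. Its solution attains the floor for all $w$ within distance $(\gamma-\tau)/\Theta_\gamma$ of $\hat w$. We choose $\gamma$ to maximize this radius.

To describe the result, let
$$\mathcal C=\{w:V(w)\le\tau\}.$$
This closed convex set consists of the coefficients under which no decision exceeds the floor. Let $\Pi$ be the projection onto $\mathcal C$. When $\hat Z>\tau$, define
$$q=\Pi(\hat w),\qquad\Gamma=\|\hat w-q\|,\qquad n=(\hat w-q)/\Gamma.$$

PROPOSITION 1. *Suppose $\hat Z>\tau$. There are $\hat x\in\mathcal X$ and $\hat\theta>0$, which can be chosen as measurable functions of $(q,n)$ alone, such that*
$$R(\hat x,w)\ge\tau+\hat\theta\,n^\top(w-q)\qquad\forall w\in\mathbb R^M.\tag{3}$$
*The pair $(\hat x,\hat\theta)$ solves Problem (2) for $\hat\gamma=\tau+\hat\theta\Gamma$, and $\hat\gamma$ maximizes $(\gamma-\tau)/\Theta_\gamma$ over $\gamma\in(\tau,\hat Z]$. If the reward is affine, every pair satisfying (3) does so with equality, and $a(\hat x)=\hat\theta n$.*

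The *satisficing rule* recommends $\hat x$ when $\hat Z>\tau$, and declines to promise the floor otherwise. Define
$$\hat\sigma=\hat\theta/\sqrt S,\qquad T=\sqrt S\,\Gamma,\qquad\mu=\sqrt S\,n^\top(w^\star-q).$$
For an affine reward,
$$R(\hat x,\hat w)=\tau+\hat\sigma T,\qquad R(\hat x,w^\star)=\tau+\hat\sigma\mu.\tag{4}$$
Here $\hat\sigma$ is the standard error that would apply had $\hat x$ been fixed in advance. Thus $T$ is the observed margin over the floor and $\mu$ is the true margin, both in standard errors. Their difference can be of order $\sqrt M$. For a general saddle reward, (4) holds with "$\ge$", so a lower bound on $\mu$ still bounds the true reward from below.

## 3. Statistical guarantees for robust satisficing

**Information left after deciding**

Moving $\hat w$ along $n$ changes the estimated reward of $\hat x$. An optimizer would switch as soon as another decision caught up. The satisficing rule keeps $\hat x$ on the whole ray $\{q+tn:t>0\}$, so we can use the position on this ray for inference.

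The projection is almost surely differentiable at $\hat w$. Put $G=I-\nabla\Pi(\hat w)$, which is obtained by sensitivity analysis of the projection problem. For $t>0$ and $m\in\mathbb R$, define
$$J(t)=\frac1t\det\Big(I-G+\frac tT\,G\Big),\qquad p_m(t)=\frac{J(t)e^{mt-t^2/2}}{\int_0^\infty J(r)e^{mr-r^2/2}\,dr}.\tag{5}$$
All conditional statements below refer to the event $\hat Z>\tau$.

PROPOSITION 2. *Almost surely, $J$ is a nonzero polynomial of degree less than $M$ with nonnegative coefficients, and the family $(p_m)$ depends only on $(q,n)$. Given $(q,n)$, the statistic $T$ has density $p_\mu$.*

Conditioning therefore fixes the decision and leaves one unknown parameter, its true margin. The Fisher information $\mathcal I(m)$ of the family is the variance of $p_m$. An independent copy of the entire data set would carry information one.

Let $\bar F_m(t)=\int_t^\infty p_m(r)\,dr$. For $\alpha,\beta\in(0,1/2)$, define $L$ and $U$ by
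$$\bar F_L(T)=\alpha,\qquad\bar F_U(T)=1-\beta.$$

THEOREM 1. *Under Assumption 1, the following hold for every $M$, $S$, $\mathcal X$, $\tau$ and $w^\star$.*

*(i) For every $m\ge0$, with $\omega(m)=\int_0^\infty t^2p_m(t)\,dt$,*
$$\mathcal I(m)\ \ge\ \max\Big\{1-\frac2\pi,\ \frac{\omega(m)}{2\omega(m)+1}\Big\}.$$

*(ii) The bounds $L$ and $U$ are exact:*
$$\mathbb P[\mu<L\mid q,n]=\alpha,\qquad\mathbb P[\mu>U\mid q,n]=\beta.$$

*(iii) Almost surely,*
$$U-\max\{L,0\}\ \le\ \ell(\alpha,\beta):=\frac{\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)}}{\sqrt{1-2/\pi}}.$$

The manager can thus report $\tau+\hat\sigma L$ as a lower confidence bound on the true reward, and certify the floor when $L>0$. Whenever $\mu>\ell(\alpha,\beta)$, she has $L\ge\mu-\ell(\alpha,\beta)>0$ with conditional probability at least $1-\beta$. For an affine reward, the report is then within a fixed number of standard errors of the truth, however many coefficients were estimated.

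The constant $1-2/\pi\approx0.363$ is sharp. With one decision, $R(x,w)=w$ and $w^\star=\tau$, the statistic $T$ is half-normal and has exactly this variance. The second bound in (i) shows that at least about half the information survives when the observed margin is typically large. Section 4 shows that one half cannot be improved.

Theorem 1 also offers a substitute for cross-validating the target.

COROLLARY 1. *Let the reward be affine, and fix floors $\tau_1,\dots,\tau_B$. For each floor below $\hat Z$, compute $\hat x_j$, $\hat\sigma_j$ and $L_j$ at level $\alpha/B$. If there is such a floor, select the index $\hat\jmath$ that maximizes $\tau_j+\hat\sigma_jL_j$, and call the maximum $\underline R$. Outside an event of probability at most $\alpha+\beta$, we have $R(\hat x_{\hat\jmath},w^\star)\ge\underline R$, and*
$$\underline R\ \ge\ R(\hat x_j,w^\star)-\hat\sigma_j\,\ell(\alpha/B,\beta/B)$$
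*for every $j$ for which the right-hand side exceeds $\tau_j$.*

The decision does not depend on the scale of $\Sigma$, and the floor can be certified without knowing that scale. Let $\mathrm{RSS}$ be the residual sum of squares of the generalized least squares fit. Put $\Omega=T^2+\mathrm{RSS}$, and suppose $\nu=SN-M\ge1$.

PROPOSITION 3. *Suppose the stacked vector $e=(\Sigma^{-1/2}\epsilon_s)_{s\in[S]}$ has density $g(\|e\|^2)$ for an unknown nonincreasing function $g$. Certify the floor when $T$ exceeds the $(1-\alpha)$-quantile of the density proportional to $J(t)(\Omega-t^2)^{\nu/2-1}$ on $(0,\sqrt\Omega)$. The probability of certifying a decision with $R(\hat x,w^\star)\le\tau$ is at most $\alpha$.*

**Uniform optimality of robust satisficing**

A rule that ignores the data also preserves information. We next show that the satisficing rule preserves it while being the most reliable rule available.

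A *rule* is a possibly randomized function of the data that either recommends a decision or declines. It makes a *false promise* if it recommends $x$ with $R(x,w^\star)<\tau$. We let $S$ grow in (1) with $R$ fixed, as when a design is replicated.

Definition 1 (Consistent rule). A rule is consistent if, whenever $V(w^\star)>\tau$, the probability that it recommends some $x$ with $R(x,w^\star)\ge\tau$ tends to one.

Definition 2 (Conflict distance). Let $\mathcal O(w)$ be the set of vectors $w'$ such that $V(w')>\tau$ and no decision attains the floor under both $w$ and $w'$. The conflict distance is $\rho(w)=\inf_{w'\in\mathcal O(w)}\|w-w'\|$, with $\inf\emptyset=\infty$.

THEOREM 2. *Under Assumption 1, suppose that the reward is affine, or that almost surely at most one decision satisfies (3). The following hold for every $w^\star\in\mathbb R^M$.*

*(i) The satisficing rule is consistent. Almost surely, it makes a false promise only if*
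$$\|\hat w-w^\star\|^2\ge\Gamma^2+\rho(w^\star)^2.$$
*Its false-promise probability is therefore at most $\mathbb P[\chi_M^2\ge S\rho(w^\star)^2]$.*

*(ii) Every consistent rule satisfies*
$$\liminf_{S\to\infty}\frac1S\log\mathbb P[\text{false promise}]\ \ge\ -\frac{\rho(w^\star)^2}2.$$

*Hence the satisficing rule attains the optimal exponent $\rho(w^\star)^2/2$ at all $w^\star$ simultaneously. So does the rule that recommends $\hat x$ only when $L>0$, for fixed $\alpha$.*

The uniqueness condition holds when $R$ is strictly concave in $x$, since a decision satisfying (3) maximizes $R(\cdot,q)$. A competitor in part (ii) may be tailored to one particular $w^\star$. It still cannot improve the exponent there. Optimization, in contrast, can lose almost the entire exponent.

EXAMPLE 1. Let $\mathcal X$ be the simplex in $\mathbb R^2$, with $R(x,w)=\varepsilon x_1w_1+x_2w_2$, $\tau=0$ and $w^\star=(1,-\varepsilon)$. The first option is profitable and precisely measured. Every $w'\in\mathcal O(w^\star)$ has $w_1'<0$, so the satisficing exponent is at least $1/2$.

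For any $\eta>0$, predict-then-optimize selects the second option on a neighborhood of $(1,\varepsilon+\eta)$, where $\hat Z>0$. Its exponent is therefore at most $2\varepsilon^2$. The same holds for a guarding target within $O(S^{-1/2})$ of $\hat Z$, the order proposed by Sim et al. (2023), because then $x_2\to1$ on such neighborhoods.

**Sacrifice and accuracy trade-offs**

Could a better method of inference certify the optimizer instead? We show that it could not, and also treat ambitious floors that the decision may miss. For an affine reward, let
$$\bar\sigma=\max_{x\in\mathcal X}\frac{\|a(x)\|}{\sqrt S},\qquad W=\mathbb E\Big[\max_{x\in\mathcal X}a(x)^\top(\hat w-w^\star)\Big].$$
These are the largest standard error and the expected largest overstatement of a reward. A rule *sacrifices at most $\delta$* if it always recommends some $x$ with $R(x,\hat w)\ge\hat Z-\delta$.

THEOREM 3. *Let the reward be affine.*

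*(i) Suppose $0<\bar\sigma\le\delta\le W$. Take as floor the multiple $\tau$ of $\delta/2$ with $\hat Z-\tau\in(\delta/2,\delta]$. The satisficing rule then sacrifices at most $\delta$. For every $w^\star$ and $\lambda\ge1$, the estimate $\hat R=R(\hat x,\hat w)-\hat\sigma\operatorname{tr}(G)/T$ satisfies*
$$\mathbb P\Big[|\hat R-R(\hat x,w^\star)|>11\lambda\,\bar\sigma\sqrt{W/\delta}\Big]\le19\sqrt\lambda\,e^{-\lambda}.$$
*(If $\inf_wV(w)\ge\tau$, we use a riskless decision that attains $\tau$ and report its known reward.)*

*(ii) There are absolute constants $c,C>0$ with the following property. Let $K\ge C$ and $N\ge C\log K$. Let $\mathcal X$ be a product of $N$ simplices in $\mathbb R^K$, with $R(x,w)=w^\top x$ and $\hat w\sim\mathcal N(w^\star,I)$. Put $\delta=cN/\sqrt{\log K}$, so that $\bar\sigma\le\delta\le W$. For every rule $x$ that sacrifices at most $\delta$, every estimate $\tilde R$ and every $\varepsilon>0$, there is a $w^\star$ with*
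$$\mathbb P\Big[|\tilde R-R(x,w^\star)|\le\varepsilon\,\bar\sigma\sqrt{W/\delta}\Big]\le C(\varepsilon+N^{-1/2}).$$

The correction in (i) is a divergence term in the manner of Stein (1981). In (ii), $W/\delta$ has order $\log K$ and $\delta/\bar\sigma$ has order $\sqrt{N/\log K}$. The two parts thus match, up to constants, across the range $\bar\sigma\le\delta\le W$: the best worst-case accuracy is $\sqrt{W/\delta}$ standard errors.

Predict-then-optimize sacrifices nothing, so no method evaluates it to within a bounded number of standard errors. The hard instances have $w^\star\ge0$, so this remains true even when its decision is known to attain the floor zero.

## 4. Application I: Portfolio investment

Consider long-only portfolios of $M$ assets whose estimated mean returns have any known nonsingular covariance. The satisficing portfolio maximizes its estimated excess return over $\tau$ divided by its standard error, and $T$ is this maximum.

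The set $\mathcal C$ consists of the mean vectors with no entry above $\tau$. Almost surely, $\Pi$ is locally the projection onto the affine space in which the $k$ assets held have mean $\tau$. Hence $G$ is an orthogonal projector of rank $k$, and
$$p_m(t)\propto t^{k-1}e^{mt-t^2/2}.$$
The portfolio is certified when $T^2>\chi^2_{k,1-\alpha}$. Al Mohamad et al. (2020) and Cox and Shi (2023) use this threshold to test whether $w^\star\in\mathcal C$. Here it vouches for the selected portfolio, and Theorem 1 says that few portfolios with a clear true margin fail it.

With 1,000 independently estimated assets of which five are held, the 95% threshold for $T$ is $3.33$. A simultaneous band over all portfolios requires more than 22. When all true means equal $\tau$, the conditional law of $T$ is $\chi_k$, whose variance tends to $1/2$ as $k$ grows.

The wine model of Sim et al. (2023) has expected reward proportional to $\sum_ix_i\exp(w^\top u_i)$, a saddle function, so Theorem 1 applies. Suppose the vectors $u_i$ are linearly independent and $\tau>0$. Then (3) fixes the value at $q$ and the direction of the gradient there, and these determine $x$. Theorem 2 therefore applies as well.

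## 5. Application II: Multi-product pricing

With mean demand $w+Qp$ for $N$ products, the expected revenue is $p^\top w+p^\top Qp$. We use the semidefinite lifting of Sim et al. (2023), with a trace bound for compactness. For price limits $0\le\underline p\le\bar p$, let
$$\mathcal X=\{(p,Y):\underline p\le p\le\bar p,\ Y\succeq pp^\top,\ \operatorname{tr}Y\le\|\bar p\|^2\},\qquad R=p^\top w+\operatorname{tr}(QY).$$
This reward is affine, so our guarantees apply to it. If $Q^\star+Q^{\star\top}\preceq0$, the true revenue of $p$ is at least the lifted reward, with equality when $Y=pp^\top$.

Consequently $\tau+\hat\sigma L$ is a valid lower bound on the revenue of the recommended prices, although these prices may never have been charged. A confidence ellipsoid for the $N(N+1)$ coefficients has a radius of about $N$ standard errors. The bound $\ell(\alpha,\beta)$ does not depend on $N$.

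## 6. Conclusion

With the tangent guarding target, fortification gives a decision that has the optimal false-promise exponent under every model and can be validated on the data that produced it. These are statistical reasons to satisfice that apply even to a risk-neutral manager who must stand behind a promise.

We do not claim that this decision always earns more than the optimizer. The confidence intervals assume Gaussian errors and a design that was not adapted to past errors. Recourse rewards that are concave in the coefficients, and fully nonparametric risk ambiguity, are not covered.

# A. Proof of Results

*Proof of Proposition 1.* The function $V$ is finite and convex, and $V(q)=\tau>\inf V$. The normal cone of $\mathcal C$ at $q$ is therefore generated by $\partial V(q)$ (Rockafellar 1970, Corollary 23.7.1). Hence $\hat\theta n\in\partial V(q)$ for some $\hat\theta>0$, which means
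$$\min_w\max_{x\in\mathcal X}\{R(x,w)-\hat\theta n^\top(w-q)\}=\tau.$$
The objective is continuous and concave–convex, and $\mathcal X$ is compact, so the order of optimization can be exchanged (Sion 1958). The outer maximum is attained by upper semicontinuity. This gives (3).

No pair with $\hat\theta=0$ satisfies (3), because $\inf V<\tau$. The correspondence from $(q,n)$ to the pairs in $\mathcal X\times\mathbb R_+$ satisfying (3) has nonempty values and a closed graph. It therefore has a measurable selection.

Since $\hat w=q+\Gamma n$, inequality (3) gives
$$R(\hat x,w)\ge\hat\gamma+\hat\theta n^\top(w-\hat w)\ge\hat\gamma-\hat\theta\|w-\hat w\|.$$
Thus $(\hat x,\hat\theta)$ is feasible for $\hat\gamma$, and $\hat\gamma\le\hat Z$. If $(x,\theta)$ is feasible for any $\gamma$, taking $w=q$ in (2) gives
$$\gamma-\tau\le\gamma-R(x,q)\le\theta\Gamma.$$
Hence $\Theta_{\hat\gamma}=\hat\theta$, and $(\gamma-\tau)/\Theta_\gamma\le\Gamma$ with equality at $\hat\gamma$.

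For an affine reward, the difference between the two sides of (3) is a nonnegative affine function on $\mathbb R^M$, hence a constant. At $q$ it is at most $V(q)-\tau=0$. □

*Proof of Proposition 2.* We use the normal coordinates behind Steiner's formula (Federer 1959). Multiplying all coefficient vectors by $\sqrt S$ leaves $G$ unchanged, so we may take $S=1$.

Let $d(y)$ be the distance from $y$ to $\mathcal C$. The convex function $d^2/2$ has the 1-Lipschitz gradient $y-\Pi(y)$. Wherever $G(y)=I-\nabla\Pi(y)$ exists, it is therefore symmetric with eigenvalues in $[0,1]$.

For $t>0$, let $D_t(y)=\Pi(y)+t(y-\Pi(y))$. This is a Lipschitz bijection of $\mathbb R^M\setminus\mathcal C$ with inverse $D_{1/t}$, and $\Pi\circ D_t=\Pi$. If $\Pi$ is differentiable at $y$, then $D_t$ has the invertible derivative $I-G(y)+tG(y)$ there. It follows that $D_{1/t}$, and hence $\Pi=\Pi\circ D_{1/t}$, is differentiable at $D_t(y)$. Differentiability is thus a property of entire rays.

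The set $\mathcal M=\{z:d(z)=1\}$ is a $C^1$ hypersurface with unit normal $n(z)=z-\Pi(z)$. The map $(z,t)\mapsto D_t(z)$ is a locally bi-Lipschitz bijection from $\mathcal M\times(0,\infty)$ onto $\mathbb R^M\setminus\mathcal C$. By Rademacher's theorem, $\Pi$ is differentiable on the ray through almost every $z\in\mathcal M$.

At such a point, $G(z)n(z)=n(z)$ because $\Pi$ is constant on the ray. So $G(z)$ preserves the tangent space, on which it has eigenvalues $\lambda_1,\dots,\lambda_{M-1}\in[0,1]$. The Jacobian of the coordinate map is
$$J_z(t)=\prod_{i=1}^{M-1}(1-\lambda_i+\lambda_it)=\frac1t\det\nabla D_t(z).$$
This is a nonzero polynomial with nonnegative coefficients.

Write $\hat w=D_T(z)$, where $z=q+n$ carries the same information as $(q,n)$. The chain rule for $D_t=D_{t/T}\circ D_T$ gives $J(t)=J_z(t)/(TJ_z(T))$. Hence $p_m$ depends only on $z$.

By the area formula, the density of $(z,T)$ with respect to surface measure times Lebesgue measure is proportional to
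$$J_z(t)e^{-\|q+tn-w^\star\|^2/2}=e^{-\|q-w^\star\|^2/2}\,J_z(t)e^{\mu t-t^2/2}.$$
Conditioning on $z$ completes the proof. □

*Proof of Theorem 1.* Fix $(q,n)$.

(i) For $m\ge0$, the power series of $J(t)e^{mt}$ has nonnegative coefficients. The density of $\chi_k$ is proportional to $t^{k-1}e^{-t^2/2}$. Hence $p_m$ is a mixture of chi laws: we can realize $X\sim p_m$ together with a random integer $\kappa\ge1$ such that $X\mid\kappa\sim\chi_\kappa$.

The chi moments give
$$\mathbb E[X^2\mid\kappa]=\kappa,\qquad\operatorname{Var}(X^2\mid\kappa)=2\kappa,\qquad\mathbb E[X^3\mid\kappa]=(\kappa+1)\mathbb E[X\mid\kappa].$$
So $X^2-\kappa$ has mean zero, variance $2\omega(m)$, and covariance $\mathbb EX$ with $X$. By the Cauchy–Schwarz inequality,
$$\omega(m)-\mathcal I(m)=(\mathbb EX)^2\le2\omega(m)\,\mathcal I(m).$$
This is the second bound.

Applied to a single law $\chi_k$, the same argument gives variance at least $k/(2k+1)\ge2/5$ for $k\ge2$. The variance of $\chi_1$ is $1-2/\pi<2/5$. Therefore
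$$\mathcal I(m)\ge\mathbb E[\operatorname{Var}(X\mid\kappa)]\ge1-2/\pi.$$

(ii) The family $(p_m)$ is an exponential family with positive densities on $(0,\infty)$. For each $t>0$, the function $m\mapsto\bar F_m(t)$ is therefore continuous and increases strictly from zero to one. Thus $L$ and $U$ are well defined. We have $\mu<L$ exactly when $\bar F_\mu(T)<\alpha$, and $\mu>U$ exactly when $\bar F_\mu(T)>1-\beta$. By Proposition 2, $\bar F_\mu(T)$ is conditionally uniform.

(iii) Let $\iota=1-2/\pi$ and $\psi(m)=\log\int_0^\infty J(t)e^{mt-t^2/2}dt$. Part (i) says that $\psi''\ge\iota$ on $[0,\infty)$. For $m,r\ge0$ and $X\sim p_m$, Markov's inequality gives
$$\mathbb P\big[(r-m)(X-\psi'(r))\ge0\big]\le e^{\psi(r)-\psi(m)-(r-m)\psi'(r)}\le e^{-\iota(r-m)^2/2}.\tag{6}$$

Put $L^+=\max\{L,0\}$, so that $\bar F_{L^+}(T)\ge\alpha$. Suppose $U-L^+>\ell(\alpha,\beta)$. Then there is an $r$ with
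$$r-L^+>\sqrt{2\log(1/\alpha)/\iota},\qquad U-r>\sqrt{2\log(1/\beta)/\iota}.$$
If $T\ge\psi'(r)$, then (6) with $m=L^+$ gives $\bar F_{L^+}(T)<\alpha$. If $T\le\psi'(r)$, then (6) with $m=U$ gives $1-\bar F_U(T)<\beta$. Both are contradictions. □

*Proof of Corollary 1.* Define $U_j$ at level $\beta/B$. By a union bound, $L_j\le\mu_j\le U_j$ for all floors below $\hat Z$, outside an event of probability at most $\alpha+\beta$. The first claim follows from (4). If $\mu_j>\ell:=\ell(\alpha/B,\beta/B)$, Theorem 1(iii) gives $\max\{L_j,0\}\ge\mu_j-\ell>0$. Hence $\underline R\ge\tau_j+\hat\sigma_j(\mu_j-\ell)$, which is the second claim. □

*Proof of Proposition 3.* Orthogonality of least squares gives $\|e\|^2=S\|\hat w-w^\star\|^2+\mathrm{RSS}$. Using polar coordinates in the residual space, the joint density of $(\hat w,\mathrm{RSS})$ is proportional to
$$g(S\|\hat w-w^\star\|^2+\mathrm{RSS})\,\mathrm{RSS}^{\nu/2-1}.$$
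In the coordinates of Proposition 2, the density of $T$ given $(q,n,\Omega)$ is therefore proportional to
$$J(t)(\Omega-t^2)^{\nu/2-1}\,g\big(S\|q-w^\star\|^2+\Omega-2\mu t\big),\qquad0<t<\sqrt\Omega.$$
If $R(\hat x,w^\star)\le\tau$, then $\mu\le0$ by (3), and the last factor is nonincreasing in $t$. Reweighting by such a factor cannot increase an upper tail probability. □

*Proof of Theorem 2.* Write $w=w^\star$.

(i) Suppose $V(w)>\tau$, and let $d(w)>0$ be its distance to $\mathcal C$. With probability tending to one, $\|\hat w-w\|<d(w)/2$. On this event $\Gamma>d(w)/2$ and
$$n^\top(w-q)\ge\Gamma-\|\hat w-w\|>0.$$
Consistency follows from (3). The density $p_0$ is a mixture of laws $\chi_k$ with $k\le M$, so $L>0$ whenever $T^2>\chi^2_{M,1-\alpha}$. The rule that also requires $L>0$ is thus consistent, and it makes no additional false promises.

Now let $w$ be arbitrary and suppose $R(\hat x,w)<\tau$. By (3), $n^\top(w-q)<0$. Hence
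$$\|\hat w-w\|^2=\Gamma^2-2\Gamma n^\top(w-q)+\|q-w\|^2\ge\Gamma^2+\|q-w\|^2.$$
It remains to show that $q$ lies in the closure of $\mathcal O(w)$. Suppose instead that an open ball $\mathcal B$ around $q$ misses $\mathcal O(w)$.

Consider the compact convex set of truly acceptable decisions,
$$\mathcal A=\{x\in\mathcal X:R(x,w)\ge\tau\}.$$
It is nonempty, since otherwise $\mathcal O(w)=\mathbb R^M\setminus\mathcal C$, which meets $\mathcal B$. Define $V_{\mathcal A}$ and $\mathcal C_{\mathcal A}$ as before, with $\mathcal A$ in place of $\mathcal X$. Then $\mathcal C\subseteq\mathcal C_{\mathcal A}$, $\inf V_{\mathcal A}<\tau$, and
$$\mathcal O(w)=\{w':V_{\mathcal A}(w')<\tau\}\setminus\mathcal C.$$

By convexity, every point of $\mathcal C_{\mathcal A}\cap\mathcal B$ is a limit of points of $\mathcal B$ at which $V_{\mathcal A}<\tau$. Those points lie in the closed set $\mathcal C$. Therefore $\mathcal C_{\mathcal A}\cap\mathcal B=\mathcal C\cap\mathcal B$. It follows that $q$ is a local, and hence global, minimizer of the distance to $\hat w$ over $\mathcal C_{\mathcal A}$.

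Proposition 1, applied to $\mathcal A$, now gives some $x\in\mathcal A$ satisfying (3) with the same $(q,n)$. If the reward is affine, equality in (3) implies $R(x,w)<\tau$. Under uniqueness, $x=\hat x$, and again $R(x,w)<\tau$. Both contradict $x\in\mathcal A$.

(ii) There is nothing to prove if $\mathcal O(w)$ is empty. Otherwise fix $w'\in\mathcal O(w)$ and put $r=\|w-w'\|$. Let $E$ be the event that the rule recommends a decision attaining the floor under $w'$. Consistency gives $\mathbb P_{w'}[E]\to1$. Under $w$, every outcome in $E$ is a false promise.

Under $w'$, the log-likelihood ratio of $w$ to $w'$ for the full data is $-Sr^2/2+\sqrt S\,r\,\xi$, with $\xi$ standard normal. Thus
$$\mathbb P_w[E]\ge e^{-Sr^2/2}\,\mathbb P_{w'}[E,\ \xi\ge0]\ge e^{-Sr^2/2}\big(\mathbb P_{w'}[E]-\tfrac12\big).$$
Take logarithms, let $S\to\infty$, and take the infimum of $r$ over $\mathcal O(w)$. The bound in (i) has the same exponent, because $S^{-1}\log\mathbb P[\chi^2_M\ge S\rho^2]\to-\rho^2/2$. □

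*Proof of Theorem 3.* Rescale so that $S=1$.

(i) The sacrifice is at most $\delta$ because $R(\hat x,\hat w)\ge\tau$. Riskless decisions are evaluated without error, so we consider only floors above $\inf V$.

First fix the floor. Put $k=\operatorname{tr}G$ and $\Delta=T^2-\mu T-k$. By (4),
$$\hat R-R(\hat x,w^\star)=\hat\sigma\Delta/T.$$
For $|\eta|\le1/2$, the function $(1-\eta)p_\mu((1-\eta)t)$ is a density on $(0,\infty)$. Its ratio to $p_\mu$ at $T$ therefore has conditional mean one. By (5), this ratio equals
$$\det(I-\eta G)\exp\{-\eta\mu T+(\eta-\eta^2/2)T^2\}.$$
Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, and the eigenvalues of $G$ lie in $[0,1]$, we obtain
$$\mathbb E\big[\exp\{\eta\Delta-\eta^2(T^2/2+k)\}\mid q,n\big]\le1.$$

Take $\eta=\bar\sigma/(2\sqrt{\delta W})\le1/2$, and apply Markov's inequality for $\pm\eta$. Outside an event of probability at most $2e^{-\lambda}$,
$$|\Delta|\le\lambda/\eta+\eta(T^2/2+k).$$
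Substituting $k\le T(T-\mu)+|\Delta|$ and rearranging gives
$$|\hat R-R(\hat x,w^\star)|\le\frac{2\lambda\hat\sigma}{\eta T}+\eta\hat\sigma T+2\eta\hat\sigma(T-\mu).\tag{7}$$

Both $\hat Z$ and $\max_xa(x)^\top(\hat w-w^\star)$ are $\bar\sigma$-Lipschitz functions of $\hat w$. By Gaussian concentration, outside an event of probability at most $3e^{-\lambda}$,
$$|\hat Z-\mathbb E\hat Z|\le\bar\sigma\sqrt{2\lambda},\qquad\max_xa(x)^\top(\hat w-w^\star)\le W+\bar\sigma\sqrt{2\lambda}.$$
The first inequality confines the selected floor to a deterministic set of at most $4\sqrt{2\lambda}+2$ grid points. We apply (7) to all of them. The total exceptional probability is at most $(8\sqrt{2\lambda}+7)e^{-\lambda}\le19\sqrt\lambda e^{-\lambda}$.

At the selected floor, we have $\hat\sigma\le\bar\sigma$ and $\hat\sigma T\le\delta$. Since $V(q)=\tau$, the Lipschitz property gives $T\ge\delta/(2\bar\sigma)$. Also $\hat\sigma(T-\mu)=a(\hat x)^\top(\hat w-w^\star)$. The right-hand side of (7) is therefore at most
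$$\frac{4\lambda\bar\sigma^2}{\eta\delta}+\eta\big(\delta+2W+2\bar\sigma\sqrt{2\lambda}\big)\le(8+3)\lambda\,\bar\sigma\sqrt{W/\delta}.$$

(ii) Here $\bar\sigma=\sqrt N$ and $N/\sqrt\pi\le W\le N\sqrt{2\log K}$. This gives $\bar\sigma\le\delta\le W$ for small $c$ and large $C$.

Define $b$ by $K\bar\Phi(2b)=1$. For large $K$, we have $1\le b\le\sqrt{\log K}$, and $b$ is at least a constant multiple of $\sqrt{\log K}$. Mills' inequalities give $2\le K\phi(2b)/b\le5/2$.

Draw the coordinates of $w^\star$ independently from $\{0,b\}$, where the probability $p$ of $b$ satisfies $p/(1-p)=e^{-3b^2/2}$. For an observed coordinate $y$, put $\zeta=b(y-2b)$. Given the data, the coordinates of $w^\star$ remain independent, and the posterior odds of the value $b$ are $e^\zeta$. The marginal density of $\zeta$ is
$$(1-p)\frac{\phi(2b)}b\,e^{-\zeta^2/(2b^2)}\big(e^{-2\zeta}+e^{-\zeta}\big).$$
Hence $\mathbb P[0\le\zeta\le1]\ge e^{-3}/K$ and $\mathbb P[\zeta>-1]\le17/K$.

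Call a simplex *good* if one of its coordinates has $\zeta\in[0,1]$ and all the others have $\zeta\le-1$. The simplices are good independently, each with probability at least
$$e^{-3}(1-17/K)^{K-1}\ge p_0,$$
where $p_0>0$ is an absolute constant for $K\ge34$. By Chebyshev's inequality, at least $p_0N/2$ simplices are good, except with probability at most $4/(p_0N)$.

Take $c=p_0/8$, so that $\delta\le p_0N/(8b)$. In a good simplex, putting weight below $1/2$ on the leading coordinate sacrifices at least $1/(2b)$. The rule can do this in at most $p_0N/4$ simplices.

Now condition on the data and on any randomization. The true reward $w^{\star\top}x$ is then a sum of independent terms. At least $p_0N/4$ of them take two values that are at least $b/2$ apart, each with probability at least $1/(1+e)$.

Let $\mathcal Q(Y)$ be the largest probability that $Y$ lies in an interval of length $b/4$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that independent variables $Y_i$ satisfy
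$$\mathcal Q\Big(\sum_iY_i\Big)\le C_0\Big(\sum_i\big(1-\mathcal Q(Y_i)\big)\Big)^{-1/2}$$
for an absolute constant $C_0$. Every such interval therefore contains the true reward with posterior probability $O(N^{-1/2})$.

Finally, $\bar\sigma\sqrt{W/\delta}=O(b\sqrt N)$. The interval of radius $\varepsilon\bar\sigma\sqrt{W/\delta}$ around $\tilde R$ is covered by $O(\varepsilon\sqrt N+1)$ intervals of length $b/4$. The probability in the statement, averaged over the prior, is thus $O(\varepsilon+N^{-1/2})$. The same bound holds for at least one $w^\star$. □
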